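# Exploiting Sparse Solutions in Private Empirical Risk Minimization Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convex empirical risk on $n$ records in dimension $p$ has an $s$-sparse minimizer, the exponential mechanism minimizes it privately with error $O(s\log(np)/n)$, in time exponential in $s$. Known polynomial-time methods either need further assumptions or have the same error as on dense problems. We prove that this is unavoidable. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time differentially private algorithm for the LASSO has error $\mathrm{poly}(s,\log p)\,n^{-2/3-\eta}$, for any $\eta>0$. This holds even if the output may be dense and the sparse minimizer is unique, and therefore easy to compute without privacy. For non-smooth losses, efficient algorithms need almost $\sqrt p$ records, whereas inefficient ones need about $s\log p$. We determine the optimal polynomial-time exponents for five classes of problems, under both pure and approximate privacy.

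## 1 Introduction

Differentially private empirical risk minimization (DP-ERM) asks for a private approximation of

$$w^*\in\arg\min_{w\in\mathcal W}\Big\{f(w)=\frac1n\sum_{i=1}^n\ell(w;d_i)\Big\},\tag{1}$$

where $d_1,\dots,d_n$ are sensitive records, the loss is convex in $w$, and $\mathcal W\subseteq\mathbb R^p$. In the worst case, the error grows polynomially with $p$ (Bassily et al., 2014). A long-standing hope is to avoid this cost when only $s\ll p$ parameters matter.

With unlimited computation, this is possible: the exponential mechanism over sparse vectors has error $\widetilde O(s/n)$. Efficient methods achieve less. On smooth problems, private Frank–Wolfe (Talwar et al., 2015) and private greedy coordinate descent (DP-GCD; Mangold et al., 2023) depend only logarithmically on $p$, but their error decays as $n^{-2/3}$. On general non-smooth problems, the factor $\sqrt p$ remains. Faster rates are known under extra hypotheses, such as restricted strong convexity.

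We show that sparsity of the solution alone does not improve the exponents achievable in polynomial time. The following table gives known rates, up to logarithms, for problems with $\|w^*\|_1\le1$. None of them uses sparsity.

| Problem | Domain | Approximate DP | Pure DP |
|---|---|---|---|
| Least squares | $\ell_1$ ball | $n^{-2/3}$ | $n^{-1/2}$ |
| Penalized LASSO | $\mathbb R^p$ | $n^{-2/3}$ | $n^{-1/2}$ |
| Smooth convex losses | $\mathbb R^p$ | $n^{-2/3}$ | $n^{-1/2}$ |
| Least absolute deviations | $\ell_1$ ball | $n^{-1/2}$ | $n^{-1/3}$ |
| Lipschitz convex losses | $\mathbb R^p$ | $\sqrt p/n$ | $p/n$ |

Our contributions are the following.

1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time private algorithm improves any exponent in the table on problems with a unique $s$-sparse solution, even at the price of a factor $\mathrm{poly}(s,\log p)$. In particular, greedy methods are optimal among efficient algorithms for smooth sparse problems.
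2. The complexity assumption is also necessary. If $\mathrm{NP}\subseteq\mathrm{BPP}$, then the rate $\widetilde O(s/n)$ is attainable in polynomial time in every row.
3. The same lower bounds hold for the population risk.

The difficulty comes from privacy alone: the problems are convex, and the algorithm is never asked for a sparse output.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 presents the reduction and the main theorem, and Section 5 discusses their limits. Complete proofs are in the appendices.

## 2 Related Work

**DP-ERM in $\ell_1$ geometry.** Talwar et al. (2015) proved that $n^{-2/3}$ is the minimax rate of $\ell_1$-constrained least squares. Asi et al. (2021) showed that non-smooth losses cost $\sqrt p/n$, and Bassily et al. (2021) treated non-smooth generalized linear losses. The lower bounds in this line of work are information-theoretic. They cannot hold for very sparse solutions, where the exponential mechanism does better.

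**Private sparse learning.** Kifer et al. (2012) selected a support with the exponential mechanism. Efficient fast-rate methods rely on conditioning, incoherence or signal strength (Kifer et al., 2012; Thakurta and Smith, 2013; Cai et al., 2021; Gu and Cai, 2026). The fast rate of DP-GCD on quasi-sparse problems uses strong convexity (Mangold et al., 2023). Chen et al. (2026) ask whether efficient pure-DP algorithms can have a privacy cost that scales with the intrinsic dimension, and answer positively for several problems, including sparse Gaussian means. For sparse convex ERM, our answer is negative, even under approximate DP.

**Computational barriers to privacy.** Most known barriers are cryptographic (Ullman and Vadhan, 2011; Bun and Zhandry, 2016). The closest work is that of Georgiev and Hopkins (2022). They derive hardness of sparse mean estimation from a planted clique conjecture, and of parity learning from $\mathrm{RP}\ne\mathrm{NP}$. Their argument concerns algorithms with extremely small failure probability, for which privacy implies robustness. Ours applies at constant success probability. To our knowledge, no computational lower bound for sparse convex DP-ERM was known.

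**Hardness of sparse regression.** Without privacy, worst-case hardness results require a sparse output (Zhang et al., 2014; Foster et al., 2015). We need a gap between sparsity $s$ and an arbitrary power of $s$, which these results do not provide. We obtain it from local consistency constraints (Sherali and Adams, 1990) and the expanders of Guruswami et al. (2009). The idea of amplifying a gap with such pseudorandom graphs goes back to Umans (1999).

**Fingerprinting.** Our privacy argument uses the fingerprinting method (Bun et al., 2014), in the Beta-prior form of Steinke and Ullman (2017). Priors with many constant columns also appear in Peter et al. (2024).

## 3 Preliminaries

**Notation.** We write $B_1$ for the unit $\ell_1$ ball, $\|w\|_0$ for the number of non-zero entries of $w$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_S$ for the indicator of a set $S$.

**Problem classes.** We consider five versions of (1).

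- LS: $\mathcal W=B_1$, with loss $(\langle x,w\rangle-y)^2$, where $\|x\|_\infty\le1$ and $|y|\le1$.
- LAD: the same, with loss $|\langle x,w\rangle-y|$.
- LASSO: $\mathcal W=\mathbb R^p$, with loss $(\langle x,w\rangle-y)^2+\frac12\|w\|_1$, where $\|x\|_\infty\le1$ and $|y|\le2$.
- LIP: $\mathcal W=\mathbb R^p$, with convex losses that are $1$-Lipschitz for $\|\cdot\|_1$.
- SMOOTH: as in LIP, with differentiable losses whose $j$-th partial derivative is $1$-Lipschitz along coordinate $j$, for every $j$.

In the last two classes, a record describes its loss as the optimal value of an explicit linear or convex quadratic program parametrized by $w$. In all five classes, $f$ can therefore be evaluated and minimized exactly in polynomial time.

**Definition 3.1.** A dataset is *$s$-sparse* if $f$ has a unique minimizer $w^*$ on $\mathcal W$, with $\|w^*\|_0\le s$ and $\|w^*\|_1\le1$.

The *error* of an algorithm with output $\hat w\in\mathcal W$ is $\mathbb E f(\hat w)-f(w^*)$. Algorithms receive $s$ as an input.

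**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all events $E$ and all datasets $D,D'$ of the class that differ in one record. As usual, privacy is required on all datasets, sparse or not. We fix $\epsilon=1$ and treat two models together through a parameter $\nu$:

- *pure* privacy, where $\delta=0$ and $\nu=1$;
- *approximate* privacy, where $\delta=O(1/n)$ and $\nu=1/2$.

## 4 Hardness of Private Sparse ERM

### 4.1 The Reduction

We first encode a formula as a linear system. The system has a very sparse solution if the formula is satisfiable, and only widely spread non-negative solutions otherwise.

**Proposition 4.1** (Proof in Appendix A). *Fix an integer $r\ge1$. Let $\varphi$ be a 3-CNF formula with at most $m$ variables and $m$ clauses, where $m$ is a sufficiently large power of $4$. In time polynomial in $m$, one can compute:*

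- *two powers of four, $M\ge m$ and $k$;*
- *a matrix $A\in\{-1,0,1\}^{R\times P}$ and a vector $b\in\{0,1\}^R$;*
- *a partition of the columns into at most $M$ blocks, and a union of blocks $J$.*

*They have the following properties.*

1. *$M^r\le k\le|J|\le k^{1+1/r}$. The vector $b$ and each column of $A$ have at most $M$ non-zero entries. For each block, one equation of $Au=b$ says that the entries of this block sum to $1$.*
2. *If $\varphi$ is satisfiable, then $Au=b$ has a solution in $\{0,1\}^P$.*
3. *Otherwise, $\|Au-b\|_1\ge1/M$ for every $u\ge0$ with $\|u_J\|_0\le k$.*

Next, we add records that make spread solutions hard to find privately. Let $t=k^\nu/M^5$ and $\beta=1/\lceil1+\ln t\rceil$. The *fingerprinting distribution* on $z_1,\dots,z_t\in\{0,1\}^p$ draws independent $\theta_j\sim\mathrm{Beta}(\beta,\beta)$, and then independent $z_{ij}\sim\mathrm{Bernoulli}(\theta_j)$. Each column $(z_{ij})_{i\le t}$ is a Pólya urn sequence, so it can be sampled efficiently.

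The *probe* associated with $z$ is the record with loss $\psi(\langle z,w\rangle)$. Depending on the class, $\psi$ is the square, the absolute value or the Huber function.

> **Algorithm 1: Testing satisfiability with a private optimizer $\mathcal A$.**
>
> 1. From $(A,b)$, build $n-t-1$ *base records* whose loss is small only near rescaled non-negative solutions of $Au=b$. The coordinates of $w$ come in groups of $M$ interchangeable copies.
> 2. Draw $z_1,\dots,z_t$ from the fingerprinting distribution and set $z_0=0$. Add the probes of $z_0,\dots,z_t$.
> 3. Run $\mathcal A$ with $s=M$ to obtain $\hat w$. Accept if $f(\hat w)\le f_0+\alpha$.

The base records and the numbers $n$, $f_0$ and $\alpha$ are specified for each class in Appendix B.

### 4.2 Main Result

For $\eta>0$, define

$$\mathcal E_\eta(n,p)=\begin{cases}n^{-1/(1+\nu)-\eta}&\text{for LS, LASSO and SMOOTH},\\ n^{-1/(1+2\nu)-\eta}&\text{for LAD},\\ (p^{\nu-\eta}/n)^{\eta}&\text{for LIP}.\end{cases}$$

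**Theorem 4.2.** *Fix one of the five classes, one of the two privacy models, and $\eta\in(0,1/3)$. The following are equivalent.*

*(a) Some polynomial-time private algorithm has error at most $\mathrm{poly}(s,\log p)\cdot\mathcal E_\eta(n,p)$ on all $s$-sparse datasets.*

*(b) Some polynomial-time private algorithm has error $O(s\log(np)/n)$ on all $s$-sparse datasets.*

*(c) $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Sketch of proof.* (Details are in Appendices B and C.) Clearly (b) implies (a). Under (c), the exponential mechanism can be sampled efficiently, which gives (b). To prove that (a) implies (c), we analyze Algorithm 1 and use privacy twice.

Suppose that $\varphi$ is satisfiable. With high probability, each group used by the sparse solution contains a coordinate on which all probes vanish. These coordinates support a minimizer of $f$, and replacing the single record $z_0$ makes this minimizer unique. Algorithm 1 cannot compute the replacement, but it does not need to. The optimizer is accurate on the modified dataset, so by privacy it is also accurate on the original one.

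Suppose that $\varphi$ is unsatisfiable. Any accepted vector must then spread a noticeable mass over about $k$ coordinates on which the probes nearly vanish. Finding that many such coordinates privately requires about $k^\nu$ probes, and there are fewer. $\square$

**Origin of the exponents.** Ignore powers of $M$. With the squared loss, refusing to spread costs $1/k$, and ignoring the probes costs $t/n=k^\nu/n$. These costs are equal when $1/k=n^{-1/(1+\nu)}$. With the absolute loss, the first cost is $1/\sqrt k$. With general Lipschitz losses it is constant, and $k$ is almost $p$.

**Tightness of the bounds.** With curvature constant $\Gamma$, $T$ steps of private Frank–Wolfe on $B_1$ have error $\widetilde O(\Gamma/T+T^\nu/n)$ (Talwar et al., 2015, with basic composition when $\nu=1$). We have $\Gamma=O(1)$ for LS and SMOOTH, and also for LASSO after splitting $w$ into positive and negative parts. For LAD, smoothing at scale $\tau$ gives $\Gamma=O(1/\tau)$ at an extra cost $\tau$. Optimizing $T$ and $\tau$ yields the first four rows of the table. The last row is attained by noisy mirror descent (Asi et al., 2021) and by the log-concave exponential mechanism (Bassily et al., 2014).

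For LIP, the outer exponent $\eta$ makes the lower bound stronger than the table suggests. It rules out reaching error $\alpha$ efficiently with $p^{\nu-\eta}\,\mathrm{poly}(s,1/\alpha)$ records.

**Consequences for greedy coordinate descent.** The hard $s$-sparse SMOOTH instances satisfy $\{f\le f(0)\}\subseteq3B_1$. This is the bounded $\ell_1$-radius regime in which Mangold et al. (2023) obtain the rate $n^{-2/3}$. Their stated smoothness condition is stronger than ours, but their descent lemma uses it only along coordinates. They also leave open the utility analysis of proximal DP-GCD. The LASSO case shows that such an analysis cannot improve on the exponent $2/3$ using sparsity alone, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 4.3 Population Risk

Call a distribution $s$-sparse if its population risk satisfies Definition 3.1.

**Corollary 4.3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time private algorithm achieves expected excess population risk $\mathrm{poly}(s,\log p)\,\mathcal E_\eta(n,p)$ from $n$ independent samples of every $s$-sparse distribution.*

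*Proof.* Given $N$ records, run the algorithm on $\lfloor N/6\rfloor$ records drawn from them with replacement. This turns $(1,\delta)$-DP into $(1,2\delta)$-DP (Bun et al., 2015, Lemma 4.14). The population risk is the empirical risk of the $N$ records, so statement (a) of Theorem 4.2 holds. $\square$

**Remark 4.4.** The hard LS instances are noiseless: $y=\langle x,w^*\rangle$ on every record. For noiseless problems, population risk $O(\log p/n)$ is achievable efficiently without privacy (Kivinen and Warmuth, 1997). Risk $O(s\log(np)/n)$ is achievable privately without efficiency. Requiring both properties changes the exponent from $1$ to at most $2/3$.

## 5 Conclusion and Discussion

We determined the optimal polynomial-time exponents for private convex ERM with sparse solutions. They equal the exponents for dense solutions of the same $\ell_1$ norm. An efficient method with a faster rate must therefore use some further property of the problem.

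The result has three main limits. First, the hard instances are worst-case and badly conditioned, since a single record makes their solution unique. They do not conflict with positive results for well-conditioned designs. Second, their sparsity is a small power of $n$, and we make no claim about logarithmic factors. Third, our regression results concern linear predictors with an $\ell_1$ constraint or penalty. Least squares with neither remains open, as does prediction with non-linear outputs.

## References

- Asi, Feldman, Koren, Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
- Bassily, Guzmán, Menart (2021). Differentially private stochastic optimization: new results in convex and non-convex settings. *NeurIPS*.
- Bassily, Smith, Thakurta (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*.
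- Bellare, Goldreich, Petrank (2000). Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*.
- Bun, Nissim, Stemmer, Vadhan (2015). Differentially private release and learning of threshold functions. arXiv:1504.07553.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Bun, Zhandry (2016). Order-revealing encryption and the hardness of private learning. *TCC*.
- Cai, Wang, Zhang (2021). The cost of privacy. *Annals of Statistics*.
- Chen, Sridharan, Steurer (2026). Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- Cheraghchi (2010). *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL.
- Chu, Zhang (2026). Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177.
- Foster, Karloff, Thaler (2015). Variable selection is hard. *COLT*.
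- Georgiev, Hopkins (2022). Privacy induces robustness: information-computation gaps and sparse mean estimation. *NeurIPS*.
- Gu, Cai (2026). Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867.
- Guruswami, Umans, Vadhan (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*.
- Kifer, Smith, Thakurta (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.
- Kivinen, Warmuth (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*.
- Mangold, Bellet, Salmon, Tommasi (2023). High-dimensional private empirical risk minimization by greedy coordinate descent. *AISTATS*. arXiv:2207.01560.
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Peter, Tsfadia, Ullman (2024). Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. *COLT*.
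- Sherali, Adams (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*.
- Shoup (1990). New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*.
- Steinke, Ullman (2017). Tight lower bounds for differentially private selection. *FOCS*.
- Talwar, Thakurta, Zhang (2015). Nearly optimal private LASSO. *NeurIPS*.
- Thakurta, Smith (2013). Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*.
- Ullman, Vadhan (2011). PCPs and the hardness of generating private synthetic data. *TCC*.
- Umans (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*.
- Zhang, Wainwright, Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

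## A Proof of the Sparsity Gap

We prove Proposition 4.1. Throughout the appendices, $r$ is fixed and $m$ is sufficiently large.

### A.1 Decoding Lemma

Let $a=10r+20$, let $L$ be a constant integer to be chosen, and set
$$Q=m^a,\qquad h=m^{a-10},\qquad k=h^L/4,\qquad M=m^{5a+10},\qquad\gamma=m^{-8}.$$
Identify $x\in\mathbb F_2^m$ with the polynomial $\sum_i x_iY^{i-1}$ over $\mathbb F_Q$. Let $G$ be an irreducible polynomial of degree $m$ over $\mathbb F_Q$, which can be found in polynomial time (Shoup, 1990). For $y\in\mathbb F_Q$, define
$$H_y(x)=\big((x^{h^j}\bmod G)(y)\big)_{j=0}^{L-1}\in\Sigma:=\mathbb F_Q^L .$$
Since $h$ is a power of two, $H_y$ is additive, as observed by Cheraghchi (2010).

Theorem 3.3 of Guruswami et al. (2009) states that every set $\mathcal L$ of at most $h^L=4k$ polynomials of degree less than $m$ satisfies
$$\sum_{y}|H_y(\mathcal L)|\ge\big(Q-(m-1)(h-1)L\big)|\mathcal L|.$$
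For $m\ge L$, this gives
$$\sum_y|H_y(\mathcal L)|\ge(1-\gamma)Q|\mathcal L|.\tag{2}$$
Below, $\mathbb E_y$ denotes the average over $y\in\mathbb F_Q$.

**Lemma A.1.** *Let $Z$ be a random element of a subspace $V\subseteq\mathbb F_2^m$, and let $T_y\subseteq\Sigma$ satisfy $|T_y|\le k$ for all $y$. There are maps $D_y:\Sigma\to V$ such that*
$$\mathbb E_y\Pr[D_y(H_y(Z))\ne Z]\le2\,\mathbb E_y\Pr[H_y(Z)\notin T_y]+\gamma .$$

*Proof.* Let $\mathcal L$ be the set of $x\in V$ such that $H_y(x)\in T_y$ for at least half of the values $y$. By definition, $\Pr[Z\notin\mathcal L]\le2\,\mathbb E_y\Pr[H_y(Z)\notin T_y]$.

A subset $\mathcal L'\subseteq\mathcal L$ of size $4k$ would satisfy $\sum_y|H_y(\mathcal L')|\le Qk+4k\cdot Q/2=3Qk$, contradicting (2). Hence $|\mathcal L|<4k$.

List $\mathcal L$ as $x^1,x^2,\dots$ in non-increasing order of $\pi_j=\Pr[Z=x^j]$. Let $D_y$ return the first element of the list with the given hash, or $0$ if there is none. Let $c_j$ be the fraction of values $y$ for which $x^j$ is decoded incorrectly.

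For each $y$, exactly $|H_y(\{x^1,\dots,x^j\})|$ of the first $j$ elements are decoded correctly. Thus (2) gives $c_1+\dots+c_j\le\gamma j$ for every $j$. Since $\pi_j$ is non-increasing, summation by parts yields $\sum_j\pi_jc_j\le\gamma$. $\square$

### A.2 The Linear System

Consider the complete binary tree of dyadic intervals of $[m]$. We introduce *symbols* $X_i\in\mathbb F_2$ for $i\in[m]$, and $X_{I,y}\in\Sigma$ for each dyadic interval $I$ and each $y\in\mathbb F_Q$. They are subject to three kinds of rules:

- $X_{\{i\},y}=H_y(X_ie_i)$, where $e_i$ is the $i$-th basis vector;
- $X_{I,y}=X_{I',y}+X_{I'',y}$, where $I'$ and $I''$ are the children of $I$;
- each clause of $\varphi$ is satisfied by its bits $X_i$.

For a set $U$ of between one and five symbols, let $\Omega_U$ be the set of assignments to $U$ that obey every rule whose symbols all lie in $U$. The block of $U$ consists of the unknowns $u_{U,\omega}$ for $\omega\in\Omega_U$. The equations are
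$$\sum_{\omega\in\Omega_U}u_{U,\omega}=1\quad\text{for all }U,\qquad\sum_{\omega'\in\Omega_W:\ \omega'|_U=\omega}u_{W,\omega'}-u_{U,\omega}=0\quad\text{for all }U\subsetneq W,\ \omega\in\Omega_U .$$
Let $J$ be the union of the blocks with $|U|=1$.

There are at most $m^{a+2}$ symbols, and hence at most $M$ blocks. An unknown of block $U$ appears in its own normalization equation and in at most one equation for each other block. This gives the required sparsity of $A$ and $b$.

Moreover, $k\le Q^L\le|J|\le m^{a(L+1)+2}$ and $k\ge m^{(a-10)L-1}$. Since $(1+1/r)(a-10)>a$, a large enough constant $L$ gives both $k\ge M^r$ and $|J|\le k^{1+1/r}$. The system has polynomial size, and item 1 holds.

If $x$ satisfies $\varphi$, set $X_i=x_i$ and $X_{I,y}=H_y(x_I)$, where $x_I$ is $x$ with its entries outside $I$ set to zero. By additivity, all rules hold. The indicators of the restrictions of this assignment solve the system, which proves item 2.

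### A.3 Soundness

Let $u\ge0$ satisfy $\|u_J\|_0\le k$ and $\|Au-b\|_1\le\gamma$. We show that $\varphi$ is satisfiable. This implies item 3, because $1/M\le\gamma$.

**Local probabilities.** Normalize each block $u_U$ to a distribution $\mu_U$ on $\Omega_U$. For $U\subsetneq W$, let $\mathrm{marg}$ denote marginalization to $U$. Then
$$\|\mathrm{marg}\,\mu_W-\mu_U\|_1\le\|\mu_W-u_W\|_1+\|\mathrm{marg}\,u_W-u_U\|_1+\|u_U-\mu_U\|_1\le\gamma,$$
since the three terms are the residuals of disjoint sets of equations.

For an event $E$ written in terms of a set $U$ of symbols, put $\Pr[E]=\mu_U(E)$. We will repeatedly use the following *union rule*. Suppose that $E,E_1,\dots,E_j$, with $j\le3$, together involve a set $W$ of at most five symbols, and that $E\subseteq\bigcup_iE_i$ on $\Omega_W$. The union bound under $\mu_W$ then gives
$$\Pr[E]\le\sum_i\Pr[E_i]+4\gamma .$$

**Decoding up the tree.** Put $\varepsilon_j=64^j\gamma$. For each interval $I$ of length $2^j$, we construct a vector $Z_I\in\mathbb F_2^m$ that is supported in $I$ and is a function of a *single* symbol. It will satisfy
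$$\mathbb E_y\Pr[X_{I,y}\ne H_y(Z_I)]\le\varepsilon_j,\qquad\Pr[Z_I\ne Z_{I'}+Z_{I''}]\le\varepsilon_j,\tag{3}$$
where the second bound is required only for $j\ge1$.

At a leaf, take $Z_{\{i\}}=X_ie_i$. Now suppose that (3) holds for the children of $I$, with $\varepsilon=\varepsilon_{j-1}\ge\gamma$. The vector $Z=Z_{I'}+Z_{I''}$ is a function of two symbols. Apply the union rule to these two symbols together with $X_{I,y}$, $X_{I',y}$ and $X_{I'',y}$. By additivity,
$$\mathbb E_y\Pr[X_{I,y}\ne H_y(Z)]\le2\varepsilon+4\gamma\le6\varepsilon.\tag{4}$$

Let $T_y$ be the support of the distribution of the single symbol $X_{I,y}$. It has at most $k$ elements, because $\|u_J\|_0\le k$. By (4) and the union rule, $\mathbb E_y\Pr[H_y(Z)\notin T_y]\le10\varepsilon$.

Apply Lemma A.1 with $V$ the space of vectors supported in $I$. It gives decoders with $\mathbb E_y\Pr[D_y(H_y(Z))\ne Z]\le21\varepsilon$. Combining this with (4) by the union rule, we get $\mathbb E_y\Pr[D_y(X_{I,y})\ne Z]\le31\varepsilon$.

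Fix a value $y_I$ for which this probability is at most $31\varepsilon$, and define $Z_I=D_{y_I}(X_{I,y_I})$. The second bound in (3) holds. One more use of (4) and the union rule, on at most four symbols, gives
$$\mathbb E_y\Pr[X_{I,y}\ne H_y(Z_I)]\le6\varepsilon+31\varepsilon+4\gamma\le\varepsilon_j .$$
This completes the induction.

**The root satisfies $\varphi$.** Let $d=\log_2m$, so that $\varepsilon_d=m^{-2}$, and write $Z^*=Z_{[m]}$. Fix $i\in[m]$, and let $\{i\}=I_0\subset\dots\subset I_d=[m]$ be its path to the root. Put $a_j=\Pr[Z^*_i\ne(Z_{I_j})_i]$, so that $a_d=0$.

The vector attached to the sibling of $I_{j-1}$ vanishes at coordinate $i$. Hence (3) and the union rule give $a_{j-1}\le a_j+\varepsilon_j+4\gamma$. Summing over $j$, we obtain $\Pr[Z_i^*\ne X_i]=a_0\le3m^{-2}$.

Apply the union rule to the symbol defining $Z^*$ and the bits of one clause. It shows that $Z^*$ violates this clause with probability at most $9m^{-2}+4\gamma\le10m^{-2}$. These violation events all depend on the same single symbol, so the ordinary union bound applies to them. Thus $Z^*$ satisfies $\varphi$ with probability at least $1-10/m>0$. $\square$

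## B Proof of Hardness

We prove that (a) implies (c) in Theorem 4.2. We take $r\ge\max(10,4/\eta)$, so that $t=k^\nu/M^5$ is a positive integer. All dimensions below are polynomial in $m\le M$, so their logarithms are $o(M)$.

### B.1 Fingerprinting Lemma

**Lemma B.1.** *Let $z_1,\dots,z_t$ follow the fingerprinting distribution, and let $\bar z$ be their average.*

1. *The columns are independent, and each is identically zero with probability at least $1/6$.*
2. *Let $v$ be the output of a $(1,\delta)$-DP algorithm on $z_1,\dots,z_t$. Assume that $v$ is always a probability vector with $\|v\|_2\le\sigma$. Assume also that either $t(2+\ln t)(\sigma+\delta)\le1/20$, or $\delta=0$ and $t\sigma^2\le1/10$. Then $\Pr[\langle\bar z,v\rangle\le1/10]\le11/18$.*

*Proof.* Independence holds by construction. A column is zero with probability
$$\prod_{i=0}^{t-1}\frac{\beta+i}{2\beta+i}\ge\frac12\prod_{i=1}^{t-1}\frac1{1+\beta/i}\ge\frac12e^{-\beta(1+\ln t)}\ge\frac1{2e}.$$

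For item 2, assume the first condition. The posterior mean is $\mathbb E[\theta\mid z]=(\beta\mathbf 1+t\bar z)/(2\beta+t)$, and $v$ is independent of $\theta$ given $z$. Therefore
$$\mathbb E\langle\bar z,v\rangle-\frac12=\Big(1+\frac t{2\beta}\Big)\mathbb E\langle\bar z-\theta,v\rangle.\tag{5}$$

Fix $i$, and let $v'$ be the output when $z_i$ is replaced by an independent copy given $\theta$. Set $Y=\langle z_i-\theta,v\rangle$ and $Y'=\langle z_i-\theta,v'\rangle$. Both lie in $[-1,1]$.

Given $\theta$ and $v'$, the variable $Y'$ has mean zero and variance at most $\sigma^2/4$. Its negative part thus has expectation at most $\sigma/4$. By privacy, the negative part of $Y$ has expectation at most $e\sigma/4+\delta$. Hence $\mathbb EY\ge-(\sigma+\delta)$.

Since $1+t/(2\beta)\le t(2+\ln t)$, equation (5) gives $\mathbb E\langle\bar z,v\rangle\ge9/20$. Markov's inequality for $1-\langle\bar z,v\rangle$ proves the claim.

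Now assume the second condition. By group privacy, the probability in question is at most $e^t$ times its value when the algorithm is run on a fixed dataset. In that case $v$ is independent of $\bar z$, whose entries are independent, lie in $[0,1]$ and have mean $1/2$. Hoeffding's inequality gives the bound $e^{t-0.32/\sigma^2}\le e^{-2.2t}<11/18$. $\square$

### B.2 Key Lemma on the Reduction

In every class, the coordinates are partitioned into *groups* of size $M$, and the objective has the form
$$f(w)=f_0+F(w)+\frac1n\sum_{i=0}^t\psi(\langle z_i,w\rangle).$$
Here $f_0$ is a known constant, $F\ge0$ does not depend on the probes, and $\psi\ge0$ is convex and vanishes only at $0$.

A *transversal* of a family of groups is a set $S$ consisting of one coordinate from each of these groups. We write $w^S=\mathbf 1_S/|S|$.

We also decompose $w=w^{\rm hi}+w^{\rm lo}-w^-$. The part $w^{\rm hi}$ keeps the entries larger than $2/k$, the part $w^{\rm lo}$ keeps those in $(0,2/k]$, and $w^-$ is the negative part. Let $\lambda=M^{-4}$.

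**Lemma B.2.** *Assume that $p\ge k$, $n\ge Mt$ and $0<\alpha<(t/n)\,\psi(\lambda/20)$. Assume that the following hold on $\mathcal W$, with probability at least $0.99$ over the base records.*

- **(Y)** *If $\varphi$ is satisfiable, then all zeros of $F$ are non-negative. Moreover, there is a family of at most $M$ groups such that, for each of its transversals $S$, the vector $w^S$ is the unique zero of $F$ supported in $S$.*
- **(N)** *If $\varphi$ is unsatisfiable, then $F(w)\le\alpha$ implies $\|w^{\rm lo}\|_1\ge\lambda$ and $\|w^-\|_1\le\lambda/20$.*

*Let $\mathcal A$ be private, with error at most $\alpha/100$ on $M$-sparse datasets. Then Algorithm 1 accepts satisfiable formulas with probability at least $0.9$, and unsatisfiable formulas with probability at most $2/3$.*

*Proof.* Fix base records for which (Y) and (N) hold. Let $D$ be the dataset built by Algorithm 1.

*Satisfiable case.* By Lemma B.1, with probability at least $1-M(5/6)^M\ge0.99$, each group in (Y) contains a coordinate on which all the $z_i$ vanish. Let $S$ be a transversal of such coordinates. Let $D'$ be $D$ with $z_0=0$ replaced by $\mathbf 1-\mathbf 1_S$, and let $f'$ be its objective. Then $f'\ge f\ge f_0$ and $f'(w^S)=f_0$.

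Any minimizer $w$ of $f'$ is a zero of $F$, so it is non-negative. It also satisfies $\langle\mathbf 1-\mathbf 1_S,w\rangle=0$, so it is supported in $S$. By (Y), it equals $w^S$. Hence $D'$ is $M$-sparse.

By Markov's inequality, $\Pr[f(\mathcal A(D'))>f_0+\alpha]\le0.01$. The datasets $D$ and $D'$ differ in one record, so $\Pr[f(\mathcal A(D))>f_0+\alpha]\le0.01e+\delta$. In total, the rejection probability is at most $0.02+0.01e+\delta<0.1$.

*Unsatisfiable case.* Define $v=\hat w^{\rm lo}/\|\hat w^{\rm lo}\|_1$ if $\|\hat w^{\rm lo}\|_1\ge\lambda$, and $v=\mathbf 1/p$ otherwise. This is a private function of $z_1,\dots,z_t$, and
$$\|v\|_2^2\le\|v\|_\infty\le\sigma^2:=2M^4/k .$$
In the approximate model, $t\sigma=\sqrt2M^{-3}$ and $t\delta=O(1/M)$. In the pure model, $t\sigma^2=2/M$. So Lemma B.1 applies in both.

Suppose that Algorithm 1 accepts and that $\langle\bar z,v\rangle>1/10$. Then $F(\hat w)\le\alpha$, and (N) gives $\langle\bar z,\hat w\rangle\ge\lambda/10-\lambda/20=\lambda/20$. By Jensen's inequality, $f(\hat w)-f_0\ge(t/n)\psi(\lambda/20)>\alpha$, a contradiction. The acceptance probability is thus at most $0.01+11/18<2/3$. $\square$

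It remains to verify the hypotheses of Lemma B.2 in each class, together with the inequality
$$\mathcal E_\eta(n,p)\le M^{23}k^{-\eta^2/2}\,\alpha.\tag{6}$$

### B.3 Regression Losses

Let $q=1$ for LAD, and $q=2$ for LS and LASSO. The probe of $z$ is the record $(z,0)$, so $\psi=|\cdot|^q$. Set
$$p=MP,\qquad n=M^9k^{\nu+q/2},\qquad\alpha=M^{-23}k^{-q/2}.$$
Then $t/n=M^{-14}k^{-q/2}$ and $\psi(\lambda/20)\ge M^{-8}/400$, so the numerical hypotheses of Lemma B.2 hold. Also $\mathcal E_\eta=n^{-q/(q+2\nu)-\eta}\le k^{-q/2-\eta}$, which gives (6). Note that $n\ge M^9k$.

Each column of $A$ corresponds to one group. Let $\Pi:\mathbb R^p\to\mathbb R^P$ sum the coordinates within each group, let $s_0\le M$ be the number of blocks, and define the residual
$$\xi(w)=A\Pi w-b/s_0 .$$

**Base records.** Draw independent uniform vectors $g_1,\dots,g_{n/4}\in\{\pm1\}^R$. The base records are:

- the $n/4$ records $\big(\Pi^\top A^\top g_i/M,\ \langle g_i,b\rangle/(s_0M)\big)$;
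- $n/4$ copies of $(\mathbf 1,1)$ for LS and LAD, or of $(\mathbf 1,2)$ for LASSO;
- copies of $(0,0)$ for the remainder.

They belong to the class by Proposition 4.1(1). For LS and LAD, we have $f_0=0$ and
$$F(w)=\frac14|1-\langle\mathbf 1,w\rangle|^q+\frac1n\sum_{i\le n/4}\Big|\frac{\langle g_i,\xi(w)\rangle}M\Big|^q .$$
For LASSO, we use the identity
$$\tfrac14(2-\langle\mathbf 1,w\rangle)^2+\tfrac12\|w\|_1=\tfrac34+\tfrac14(1-\langle\mathbf 1,w\rangle)^2+\|w^-\|_1 .$$
It shows that we can take $f_0=3/4$, with the extra term $\|w^-\|_1$ added to $F$. For LS and LAD, the constraint $w\in B_1$ gives instead $\|w^-\|_1\le\frac12|1-\langle\mathbf 1,w\rangle|$. In all three cases, the zeros of $F$ are non-negative.

**A uniform estimate.** With probability at least $0.99$, every $x\in\mathbb R^R$ satisfies
$$\|x\|_2\le\frac8n\sum_{i\le n/4}|\langle g_i,x\rangle|+\sqrt{M/n}\,\|x\|_1.\tag{7}$$
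Indeed, Khintchine's inequality gives $\|x\|_2\le2\,\mathbb E|\langle g_1,x\rangle|$. Symmetrization and the contraction principle give
$$\mathbb E\sup_{\|x\|_1\le1}\Big(\mathbb E|\langle g_1,x\rangle|-\frac4n\sum_i|\langle g_i,x\rangle|\Big)\le2\,\mathbb E\Big\|\frac4n\sum_ig_i\Big\|_\infty=O\Big(\sqrt{\frac{\ln(2R)}n}\Big).$$
The supremum is non-negative and $\ln R=o(M)$, so Markov's inequality yields (7). We assume (7) from now on.

**Proof of (Y).** A $0/1$ solution of $Au=b$ selects one column in each block. Take the corresponding $s_0$ groups. For every transversal $S$, we have $\xi(w^S)=0$ and $F(w^S)=0$.

Let $w$ be a zero of $F$ supported in $S$. The vector $\xi(w)=A\Pi(w-w^S)$ has at most $M^2$ non-zero entries and is orthogonal to all the $g_i$. By (7), $\|\xi(w)\|_2\le\sqrt{M^3/n}\,\|\xi(w)\|_2$, so $\xi(w)=0$. The normalization equations then force $w=w^S$.

**Proof of (N).** Suppose that $F(w)\le\alpha$, and put $\rho=(4\alpha)^{1/q}\le M^{-5}k^{-1/2}$. The formulas above and Jensen's inequality give
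$$|1-\langle\mathbf 1,w\rangle|\le\rho,\qquad\|w^-\|_1\le\rho\le\lambda/20,\qquad\frac4n\sum_i|\langle g_i,\xi(w)\rangle|\le M\rho .$$
In particular, $\|w\|_1\le2$ and $\|\xi(w)\|_1\le3M$. By (7),
$$\|\xi(w)\|_2\le2M\rho+3M\sqrt{M/n}\le4M^{-3}k^{-1/2}.$$

The vector $w^{\rm hi}$ is non-negative and has at most $k$ non-zero entries. Proposition 4.1(3), applied to $s_0\Pi w^{\rm hi}$, gives $\|\xi(w^{\rm hi})\|_1\ge M^{-2}$. The support of $\xi(w^{\rm hi})$ has at most $M(k+1)\le4Mk$ elements. Applying Cauchy–Schwarz on this support,
$$M^{-2}\le2\sqrt{Mk}\,\|\xi(w)\|_2+\|A\Pi(w-w^{\rm hi})\|_1\le8M^{-5/2}+M\big(\|w^{\rm lo}\|_1+\rho\big).$$
Hence $\|w^{\rm lo}\|_1\ge M^{-3}-8M^{-7/2}-\rho\ge\lambda$.

### B.4 Lipschitz and Smooth Losses

Here only the columns in $J$ correspond to groups, so $p=M|J|$ and $k\le p\le k^{1+2/r}$. Let $\Pi:\mathbb R^p\to\mathbb R^J$ sum within groups, and let $s_1\le M$ be the number of blocks in $J$. Define
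$$\Phi(w)=\min\Big\{\|w-w'\|_1+\|Au-b\|_1\ :\ w'\ge0,\ \langle\mathbf 1,w'\rangle=1,\ u\ge0,\ u_J=s_1\Pi w'\Big\}.$$
This is the value of a feasible linear program. It is non-negative, convex and $1$-Lipschitz for $\|\cdot\|_1$.

**Zeros of $\Phi$.** The zeros are the probability vectors $w$ for which $s_1\Pi w$ extends to a non-negative solution of $Au=b$. If $\varphi$ is satisfiable, take the $s_1$ groups selected by a $0/1$ solution. Each $w^S$ is then a zero, and the normalization equations show that it is the only zero supported in $S$. So (Y) holds for any $F$ with the same zeros as $\Phi$.

**Small values of $\Phi$.** Suppose that $\varphi$ is unsatisfiable and that $\Phi(w)\le\rho:=M^{-5}$. Let $(w',u)$ attain the minimum. Then $\|w^-\|_1\le\rho\le\lambda/20$ and $\|w\|_1\le2$.

Let $\tilde u$ be $u$ with $u_J$ replaced by $s_1\Pi w^{\rm hi}$. It is non-negative, with $\|\tilde u_J\|_0\le k$. By Proposition 4.1(3),
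$$M^{-1}\le\|A\tilde u-b\|_1\le\rho+M^2\|w^{\rm hi}-w'\|_1\le\rho+M^2\big(\|w^{\rm lo}\|_1+2\rho\big).$$
Hence $\|w^{\rm lo}\|_1\ge M^{-3}-3\rho\ge\lambda$. So (N) holds whenever $F\le\alpha$ implies $\Phi\le M^{-5}$.

**The class LIP.** Every base record has loss $\Phi$, and $\psi=|\cdot|$. Set $f_0=0$, $n=k^\nu$ and $\alpha=M^{-10}$. Since $t/n=M^{-5}$, the numerical hypotheses of Lemma B.2 hold. We have $\Phi/2\le F\le\Phi$, which gives (Y) and (N). Finally,
$$p^{\nu-\eta}/n\le k^{2/r-\eta}\le k^{-\eta/2},$$
which gives (6).

**The class SMOOTH.** Let $\kappa=M^{-5}/p$. Every base record has as its loss the Moreau envelope
$$\widetilde\Phi(w)=\min_x\Big\{\kappa\Phi(x)+\tfrac12\|w-x\|_2^2\Big\}.$$
This function is convex and has the same zeros as $\Phi$. Its gradient is $1$-Lipschitz in the Euclidean norm and has entries bounded by $\kappa$. Since $\kappa\Phi$ is $\kappa\sqrt p$-Lipschitz in the Euclidean norm,
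$$\kappa\Phi-\kappa^2p/2\le\widetilde\Phi\le\kappa\Phi .$$

Let $\psi(x)=\min_y\{|y|+\frac12(x-y)^2\}$ be the Huber function. Then the probes also belong to the class. Set $f_0=0$, $n=pk^\nu$ and $\alpha=M^{-14}/p$. We have $t/n=M^{-5}/p$ and $\psi(\lambda/20)=M^{-8}/800$, so the numerical hypotheses of Lemma B.2 hold.

Since $\widetilde\Phi/2\le F\le\widetilde\Phi$, property (Y) holds. If $F\le\alpha$, then $\Phi\le2\alpha/\kappa+\kappa p/2\le M^{-5}$, so (N) holds. Finally, $n\ge k^{1+\nu}$ gives $\mathcal E_\eta\le k^{-1-\eta}\le M^{14}k^{2/r-\eta}\alpha$, which implies (6).

We also record the bound on the level set used in Section 4.2. If $\varphi$ is satisfiable, then $\Phi(0)\le1$. Thus $f(w)\le f(0)$ implies $\widetilde\Phi(w)\le\kappa$, and so $\|w\|_1\le1+\Phi(w)\le3$.

### B.5 End of the Proof

Assume (a). With $s=M$, the factor $\mathrm{poly}(s,\log p)$ is at most $M^C$ for large $m$, where $C$ does not depend on $r$. Choose $r$ large enough that $r\eta^2/2\ge C+24$.

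By (6) and $k\ge M^r$, the error of the algorithm on $M$-sparse datasets is at most $\alpha/M\le\alpha/100$. Lemma B.2 therefore applies. Algorithm 1 runs in polynomial time, and its acceptance probabilities on satisfiable and unsatisfiable formulas are separated by a constant. Repeating it decides 3-SAT with bounded error, which proves (c). $\square$

## C Proof of the Converse

We prove that (c) implies (b), with pure privacy. The idea of sampling the exponential mechanism with an NP oracle is known; see, for instance, Chu and Zhang (2026).

**An ideal mechanism.** Encode $s$ indices and $s$ values on a grid of mesh $1/(ns)$ by strings of $N=O(s\log(np))$ bits. Strings that do not describe a point of $B_1$ represent $0$. Rounding $w^*$ toward zero gives an encoded point within $\ell_1$ distance $1/n$ of $w^*$.

In all five classes, the losses are $7$-Lipschitz on $B_1$ for $\|\cdot\|_1$. The integer $j(w)=\lfloor n(f(w)-f(0))\rfloor$ thus lies in $[-7n,7n]$, and it changes by at most $15$ when one record is replaced. Give each string the integer weight
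$$100^{7n+j(w)}\,101^{7n-j(w)}\propto1.01^{-j(w)}.$$
Sampling proportionally to these weights is an exponential mechanism (McSherry and Talwar, 2007). It is $(1/2,0)$-DP, because $30\ln1.01<1/2$, and its error is $O(N/n)$.

**Efficient sampling.** It suffices to draw uniformly a pair consisting of a string and a non-negative integer smaller than its weight. These pairs are recognizable in polynomial time. Such sets can be sampled uniformly in polynomial time with an NP oracle, with exponentially small failure probability (Bellare et al., 2000). Under (c), the oracle can be simulated with exponentially small error.

Let $\zeta\in[1/(2n),1/n]$ be a power of two. We can thus sample in polynomial time within total variation distance $\tau=\zeta2^{-N}/3$ of the ideal mechanism. With probability $\zeta$, we output a uniform string instead. The error remains $O(N/n)$.

Let $\mu$ and $\mu'$ be the resulting distributions on neighboring datasets. Every string $x$ has $\mu'(x)\ge\zeta2^{-N}=3\tau$. Hence
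$$\mu(x)\le e^{1/2}\mu'(x)+3\tau\le(e^{1/2}+1)\,\mu'(x)\le e\,\mu'(x).$$
The algorithm is $(1,0)$-DP, which proves (b) in both privacy models. $\square$
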